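# Stepwise-Solvable Influence Diagrams with Arbitrary Monotone Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known graphical criteria for evaluating an influence diagram one decision at a time, without the no-forgetting requirement, take the utility to be the sum of the value nodes. This paper gives the exact criterion when the utility is any non-decreasing function $F$ of the value nodes. Frames are finite, value nodes are leaves and may be random, and expected utility is maximized.

The criterion, called $F$-decomposability, is a separation test that combines the graph with the product structure of the increments of $F$. The tail and body theorem of Zhang and Poole extends to all diagrams that pass the test. Conversely, every graph that fails it carries a diagram that is not stepwise-solvable: once suitable functions are substituted for some of the decisions, none of the remaining decisions has a function that is optimal regardless of the others.

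When the utility is a non-decreasing, non-constant function of the total of real payoffs, exactly three classes of graphs arise: one for affine utilities, one for exponential utilities, and one for all the rest. Among graphs whose decisions lie on a directed path, the second class is precisely that of Zhang and Poole.

## 1 INTRODUCTION

Influence diagrams (Howard and Matheson 1984) describe a decision problem by a graph of chance, decision and value nodes. In the classical model the decisions are ordered and nothing is forgotten, so they can be optimized one at a time. Zhang and Poole (1992) dropped both requirements and asked when this remains possible. Their main theorem splits a *stepwise-decomposable* diagram into a tail and a body. The tail yields one decision function, and the body yields the others and the optimal value.

The theory was developed further by Zhang, Qi and Poole (1994) and Zhang (1998). Zhang (1994) proved a converse under additional conditions on the graph. Lauritzen and Nilsson (2001) introduced soluble diagrams. The most general criterion of this kind is the acyclicity of the relevance graph of Koller and Milch (2003), who proved their test for relevance sound and complete.

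These criteria assume that the value nodes are added. That excludes risk aversion towards the total payoff, the probability of reaching a target, and most multiattribute utilities. One can merge all the value nodes into one, but then the structure of the utility is lost. Any two decisions neither of which is an ancestor of the other become relevant to each other, even when they can in fact be optimized separately.

Special non-additive utilities have been studied. Tatman and Shachter (1990) treat nested sums and products, and Leonelli *et al* (2017) treat multiplicative utilities, both for classical diagrams. La Mura and Shoham (1999) show that joint separation in a probability graph and a multiplicative utility graph suffices to decentralize decisions. The special role of exponential utility in Markov decision processes is also known (Howard and Matheson 1972, Marthe *et al* 2023). Šmíd (2026) treats general decision criteria when information is never forgotten. To our knowledge, a necessary and sufficient condition for a general graph and a general monotone utility has not been given.

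In this paper we give one for every non-decreasing utility $F$, with no assumption of continuity or functional form. Theorem 1 extends the tail and body theorem. Theorem 2 shows that its hypothesis cannot be weakened by any test that looks only at the graph and at $F$. Theorem 3 characterizes stepwise-solvability. For sums we recover the class of Koller and Milch, so the gain lies in the other utilities. Most of the work is in the converse, which treats the expected utility as a polynomial in the conditional probabilities and identifies its irreducible factors.

Section 2 defines the diagrams, and section 3 defines stepwise-solvability. The criterion is introduced in section 4, and the theorems are stated in section 5. Section 6 applies them to risk attitudes, and section 7 concludes. The theorems are proved in the appendix.

## 2 INFLUENCE DIAGRAMS WITH MONOTONE UTILITIES

A *skeleton* $G$ is a finite acyclic directed graph whose nodes are partitioned into chance nodes, decision nodes and a set $U$ of value nodes. The value nodes are leaves. We write $\pi(x)$ for the parents of a node $x$, and $fa(x)=\pi(x)\cup\{x\}$ for its *family*. No node counts as its own ancestor or descendant. The *moral graph* $m(G)$ joins any two nodes that lie in a common family.

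Each value node $u$ has a *scale* $X_u\subseteq\mathbb R$, and its value is written $v_u$. A *utility function* is a map $F:\prod_{u\in U}X_u\to\mathbb R$. Two assumptions on $(G,F)$ are in force in all our results.

- **(A1)** $F$ is non-decreasing in each argument.
- **(A2)** $F$ depends on each of its arguments, and each chance or decision node is an ancestor of a value node.

The second is only a normalization, since nodes that violate it can be deleted without changing any expected utility.

An *influence diagram over* $(G,F)$ gives each node $x$ a finite non-empty *frame* $\Omega_x$, with $\Omega_u\subseteq X_u$ for $u\in U$. It also gives each chance or value node a conditional probability $P(x|\pi(x))$, called its *table*. Thus value nodes may be random. This is immaterial for sums, where only their means count, but our converse results make use of it.

Here is an example. An oil company keeps its licence if at least two of three wells succeed. The outcomes of the wells are value nodes $u_1,u_2,u_3$ with values $v_1,v_2,v_3\in\{0,1\}$, and $F$ is the majority function. The first two wells lie in one field, whose unobserved geology $x$ is a parent of $u_1$ and $u_2$. A manager sees a survey $y$ and chooses a drilling method $d$ for the first well, so that $x\to y\to d\to u_1$. The third well lies in another field with its own manager $e$, so that $x'\to y'\to e\to u_3$ and $x'\to u_3$.

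If $F$ is represented by a single value node, then $d$ and $e$ form a cycle in the relevance graph. We shall see that they can nevertheless be optimized one at a time, whatever the probabilities.

## 3 STEPWISE-SOLVABILITY

A *context* of a decision node $d$ is an assignment of values to $\pi(d)$, and an *action* is an element of $\Omega_d$. A *decision function* maps contexts to actions. A *policy* consists of a decision function for each decision node, and a *randomized policy* consists of a table for each. Either one turns the diagram into a Bayesian net, and its *value* $V$ is the expectation of $F$. To evaluate a diagram is to find a policy of maximum value, together with that value.

Let $\sigma$ be a randomized policy for the decisions other than $d$. For a context $p$ and an action $a$, put

$$R_\sigma(p,a)=E\big[F\cdot 1\{\pi(d)=p\}\big],$$

where $d$ is held at $a$ and the other decisions follow $\sigma$. For a decision function $\delta$ of $d$ we have $V(\sigma,\delta)=\sum_pR_\sigma(p,\delta(p))$.

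We call $\delta$ *dominant* if it maximizes $V(\sigma,\cdot)$ for every policy $\sigma$ of the other decisions. Randomized policies are mixtures of policies. Hence $\delta$ is dominant exactly when $\delta(p)$ maximizes $R_\sigma(p,\cdot)$ for all $p$ and all randomized $\sigma$.

Let $I[\delta]$ be the diagram obtained from $I$ by turning $d$ into a chance node that obeys $\delta$. If $\delta$ is dominant, then $I[\delta]$ has the same optimal value as $I$.

A diagram $I$ is *stepwise-solvable* if it has no decision nodes, or if it has a decision node $d$ such that

1. $d$ has a dominant decision function, and
2. $I[\delta]$ is stepwise-solvable for every decision function $\delta$ of $d$.

A skeleton $G$ is *stepwise-solvable under* $F$ if every diagram over $(G,F)$ is stepwise-solvable.

This follows Zhang and Poole (1992), with their second clause read as covering every decision function. Their first clause asks that the whole ranking of the functions of $d$ be independent of the other decisions. That can fail even in no-forgetting diagrams, because earlier decisions change the probabilities of the contexts. We ask only for a common best function, which also makes the converse stronger.

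## 4 $F$-DECOMPOSABLE INFLUENCE DIAGRAMS

We first extract the relevant structure from $F$. A function is *indecomposable* if it is not a product of two functions of complementary non-empty sets of its arguments. A non-zero function $h$ is a constant times a product of indecomposable factors $h_B(v_B)$, where $B$ runs through a partition of the arguments on which $h$ depends. The sets $B$ are the *blocks* of $h$.

Suppose $h=h'h''$, where $h'$ and $h''$ depend on disjoint sets of arguments. Freezing the arguments outside a block $B$, at a point where the other factors do not vanish, shows that $B$ cannot meet both sets. It follows that the blocks are unique, and that the blocks of $h$ are those of $h'$ together with those of $h''$.

Fix any reference point $z\in\prod_uX_u$. For a decision node $d$, let $A_d$ be the set of value nodes that descend from $d$, and define

$$(\Delta_dh)(v)=h(v)-h(z_{A_d},v_{U\setminus A_d}).$$

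The operators $\Delta_d$ commute, and $\Delta_dh\ne0$ exactly when $h$ depends on an argument in $A_d$. The *blocks of* $d$ are the blocks of $\Delta_dF$. Their union $S_d$ contains $A_d$, by (A2). We can write

$$\Delta_dF=\prod_Bh_B(v_B),\qquad\text{with } h_B\ge0\text{ whenever }B\cap A_d=\emptyset.\tag{1}$$

To obtain the signs, take $u\in A_d$ and $s<s'$ in $X_u$ such that $F(s',\cdot)-F(s,\cdot)$ is not identically zero. This difference is non-negative by (A1). If $B\cap A_d=\emptyset$, it equals $h_B$ times a function of the arguments outside $B$. So $h_B$ does not change sign, and its sign can be moved to a block that meets $A_d$.

Next we bring in the graph. Let $N_d$ consist of $S_d$ and its ancestors. Let $H_d$ be the undirected graph on $N_d$ in which two nodes are adjacent if they lie in a common family $fa(x)$ with $x\in N_d$, or in a common block of $d$. The *downstream set* $K_d$ is the connected component of $d$ in $H_d-\pi(d)$. Put

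$$L_d=\{x\in N_d:\ x\ne d,\ fa(x)\cap K_d\ne\emptyset\}.$$

We say that $d$ *relies on* a decision node $e$ if $e\in L_d$. A decision node is *free* if it relies on no decision node. The skeleton is **$F$-decomposable** if no two decision nodes rely on each other.

The following facts will be used repeatedly.

- **(D1)** All descendants of $d$ lie in $K_d$. In particular, $d$ relies on every decision node that descends from it.
- **(D2)** A clique of $H_d$ that meets $K_d$ lies in $K_d\cup\pi(d)$. In particular, each block of $d$ is contained in $K_d$ or disjoint from it.
- **(D3)** Each node of $K_d\setminus\{d\}$ is joined to $A_d$ by a path of $H_d$ inside $K_d\setminus\{d\}$. Indeed, a neighbour of $d$ outside $\pi(d)$ belongs to the family of a child of $d$, and a directed path leads from that child to $A_d$.
- **(D4)** Turning other decision nodes into chance nodes does not change $K_d$ or $L_d$.

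In the example of section 2, take $z=0$. Then $\Delta_dF=v_1(v_2+v_3-2v_2v_3)$, so the blocks of $d$ are $\{u_1\}$ and $\{u_2,u_3\}$. The path $d,x,u_2,u_3,e$ shows that $d$ relies on $e$. This is as it should be. If the third well is sure to fail, the first is useful only when the second succeeds. If the third is sure to succeed, the first is useful only when the second fails.

The blocks of $e$ are $\{u_3\}$ and $\{u_1,u_2\}$. Hence $K_e=\{e,x',u_3\}$, the node $e$ is free, and the skeleton is $F$-decomposable. It ceases to be so if $x$ and $x'$ are the same node.

The definition forbids only cycles of length two. The next proposition shows that this excludes all cycles of reliance.

**Proposition 1** *If $d$ relies on $e$ and $e$ does not rely on $d$, then $K_e$ is a proper subset of $K_d$.*

**Proof:** By (D1), $e$ is not an ancestor of $d$. So $e\in K_d$ by (D2), and the non-empty set $A_e\cap S_d$ lies in $K_d$. Let $T\subseteq K_d$ be the union of the blocks of $d$ that meet $A_e$.

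The function $h=\Delta_e\Delta_dF=\Delta_d\Delta_eF$ is non-zero, because $A_e$ meets $S_d$. Hence $A_d$ meets $S_e$, and $d\in N_e$. As $e$ does not rely on $d$, we get $fa(d)\cap K_e=\emptyset$.

Every block of $e$ inside $K_e$ is a block of $h$. If $d$ is an ancestor of $e$, this holds because $h=\Delta_eF$. Otherwise $A_d\cap K_e=\emptyset$, since a directed path from $d$ into $K_e$ would avoid $\pi(e)$ and put $d$ in $K_e$. Then $\Delta_d$ acts only on the factors of $\Delta_eF$ outside $K_e$, and the claim holds again.

Similarly, $\Delta_e$ acts only on the factors of $\Delta_dF$ inside $T$. So each block of $h$, and hence each block of $e$ inside $K_e$, is a block of $d$ or a subset of $T$.

In particular the value nodes in $K_e$ belong to $S_d$. A directed path from a node of $K_e$ to $S_e$ either meets $\pi(e)\subseteq N_d$ or ends at such a value node. Therefore $K_e\cup\pi(e)\subseteq N_d$. It follows that every edge of $H_e$ inside $K_e$ is an edge of $H_d$ or has both ends in $T$. Since $K_e$ is connected, contains $e$ and avoids $\pi(d)$, it lies in $K_d$. Finally, $d\notin K_e$. □

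## 5 EVALUATING $F$-DECOMPOSABLE INFLUENCE DIAGRAMS

### 5.1 TAIL AND BODY

Let $I$ be a diagram over $(G,F)$, and let $d$ be a free decision node. The *tail* of $I$ with respect to $d$ consists of the tables of the nodes in $L_d$ and the factors $h_B$ with $B\subseteq K_d$. With $\pi(d)$ set to $p$ and $d$ set to $a$, define

$$Q(p,a)=\sum_{K_d\setminus\{d\}}\ \prod_{x\in L_d}P(x|\pi(x))\prod_{B\subseteq K_d}h_B,\qquad M(p)=\sum_{K_d\setminus\{d\}}\ \prod_{x\in L_d}P(x|\pi(x)).$$

The sums range over the values of the nodes indicated. The second does not depend on $a$, because the tables of the descendants of $d$ sum out to 1. Both depend on $p$ only through the set $\pi'(d)$ of parents of $d$ that occur in the tail.

The *body* $I_d^b$ is obtained from $I$ by

1. deleting $d$ and its descendants;
2. adding a deterministic value node $w$ with parents $\pi'(d)$ and value $\max_aQ(p,a)/M(p)$, taken to be 0 when $M(p)=0$; and
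3. adopting the utility function
$$F^b=w\,\beta+F(z_{A_d},v_{U\setminus A_d}),\qquad\text{where }\ \beta=\prod_{B\cap K_d=\emptyset}h_B.$$

**Theorem 1** *Suppose $(G,F)$ satisfies (A1) and (A2), $I$ is a diagram over it, and $d$ is a free decision node. For each context $p$, let $\delta^*(p)$ maximize $Q(p,\cdot)$. Then*

1. *$\delta^*$ is dominant.*
2. *A policy $\sigma$ is optimal for $I_d^b$ if and only if $(\sigma,\delta^*)$ is optimal for $I$.*
3. *$I_d^b$ and $I$ have the same optimal value.*

When $F$ is a sum, $\beta=1$ and $F^b$ is again a sum, up to a constant. A leaf decision of a stepwise-decomposable diagram is then free (see section 6). So we recover the theorem of Zhang and Poole in essentially the formulation of Zhang (1998), except that our body keeps all the nodes unaffected by $d$. The use of a non-negative multiplier $\beta$ comes from the notion of utility independence (Keeney and Raiffa 1976).

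The hypothesis on $d$ is necessary, and one diagram shows this for all decisions at once.

**Theorem 2** *Suppose $(G,F)$ satisfies (A1) and (A2). Then there is a diagram over $(G,F)$ in which only the free decision nodes have dominant decision functions.*

### 5.2 THE GENERAL CASE

**Theorem 3** *Suppose $(G,F)$ satisfies (A1) and (A2). Then $G$ is stepwise-solvable under $F$ if and only if it is $F$-decomposable.*

The three theorems are proved in the appendix. They lead to the following procedure.

Procedure SOLVE($I$):

- Input: a diagram $I$ over $(G,F)$, where $G$ is $F$-decomposable.
- Output: an optimal policy and the optimal value.

1. List the decision nodes in non-decreasing order of $|K_d|$.
2. For each $d$ in turn, compute $Q$ and $\delta^*$ from the tail, and replace $I$ by $I[\delta^*]$.
3. Return the functions $\delta^*$ and the expectation of $F$ in the final diagram.

By Proposition 1 and (D4), each decision node is free when its turn comes. We add four remarks.

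1. Computing $Q$ is a sum of products, of the same kind as a marginal in a Bayesian net. The procedure continues with $I[\delta^*]$ rather than the body because $F^b$ need not be monotone.
2. If the scales are finite and $F$ is given as a table, $F$-decomposability can be tested in polynomial time. The blocks are found by one rank test for each subset of $U$, and the table has at least $2^{|U|}$ entries.
3. Assumption (A1) cannot simply be dropped. Take $F=v_1v_2$ on $\{-1,1\}^2$, with arcs $d_1\to u_1$ and $d_2\to u_2$. Both decisions are free, but if $v_i=d_i$ then neither has a dominant function.
4. A more liberal definition of stepwise-solvability would substitute only dominant functions, which may ignore some of their parents. We do not characterize the skeletons solvable in that sense. Under either definition, Theorems 1 and 2 decide whether the first step is always possible.

## 6 RISK ATTITUDES

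We now work out the criterion for a utility of the total payoff. Let $m^+(G)$ be the moral graph with all value nodes joined pairwise. Say that a decision node $d$ *reaches* another decision node $e$ in an undirected graph if some path from $d$ to $fa(e)$ avoids $\pi(d)$. In these terms, a skeleton is stepwise-decomposable in the sense of Zhang and Poole (1992) when each decision reaches only its descendants in $m(G)$.

**Corollary 1** *Let all scales be $\mathbb R$, and let $F=g(\sum_uv_u)$ with $g$ non-decreasing and non-constant. Let $G$ satisfy (A2).*

1. *If $g$ is affine, $G$ is stepwise-solvable under $F$ exactly when its Koller–Milch relevance graph is acyclic.*
2. *If $g(s)=a+be^{\lambda s}$, it is so exactly when no two decisions reach each other in $m(G)$. If the decisions lie on a directed path, this is equivalent to stepwise-decomposability.*
3. *For every other $g$, it is so exactly when no two decisions reach each other in $m^+(G)$.*

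*Each of these three classes of skeletons strictly contains the next.*

**Proof:** Take $z=0$. By Theorem 3 and Proposition 1, it suffices to identify the reliance relation in each case.

In case 1, $S_d=A_d$. Koller and Milch declare $e$ relevant to $d$ when a new parent of $e$ is d-connected to $A_d$ given $fa(d)$. By Lauritzen *et al* (1990), d-separation is separation in the moral graph of the smallest ancestral set containing the nodes concerned. So their condition says that $e\in N_d$ and that $fa(e)$ is joined to $A_d$, avoiding $fa(d)$, in the moral graph of $N_d$. By (D1) and (D3), this says that $e\in L_d$.

In case 2,
$$\Delta_dF=b\Big(e^{\lambda\sum_{u\in A_d}v_u}-1\Big)\prod_{u\notin A_d}e^{\lambda v_u}.$$
Thus $N_d$ contains all nodes, and each block is a singleton or lies in $A_d$. Edges inside $A_d$ do not affect $K_d$, by (D1). So relying is the same as reaching in $m(G)$. If the decisions lie on a directed path, each reaches all the later ones, and the condition says that none reaches an earlier one.

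In case 3, we claim that every value node lies in a block that meets $A_d$. Then $U\subseteq K_d$, and relying is the same as reaching in $m^+(G)$. Suppose the claim fails for some value node. Give that node the value $r$, one node of $A_d$ the value $s$, and all others the value 0. Equation (1) becomes
$$g(s+r)-g(r)=\alpha(s)\gamma(r)$$
for some functions $\alpha$ and $\gamma$.

This is a classical functional equation (see Pfanzagl 1959). Since $g$ is not constant, $\gamma$ has no zero. We may assume $g(0)=0$ and $\gamma(0)=1$, so that $\alpha=g$. Exchanging $s$ and $r$ gives $g(s)(\gamma(r)-1)=g(r)(\gamma(s)-1)$, whence $\gamma=1+kg$ for a constant $k$. If $k=0$, then $g$ is additive and monotone, hence linear. Otherwise $\gamma$ is monotone and $\gamma(s+r)=\gamma(s)\gamma(r)$, so $\gamma$ is an exponential. Both are excluded in case 3.

The inclusions hold because the sets $N_d$ and $K_d$ can only grow from one case to the next. The skeleton with a chance node $x$ and arcs $x\to u_i$ and $d_i\to u_i$, for $i=1,2$, belongs to the first class but not the second. Adding the arcs $x\to d_1$ and $x\to d_2$ gives one in the second class but not the third. □

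The first of these two skeletons shows that, for sums, the equivalence of stepwise-solvability and stepwise-decomposability asserted by Zhang and Poole (1992) needs further hypotheses.

We can also name all the monotone utilities for which their condition is sufficient. The algebra in the proof is that of Keeney's (1974) theorem on mutual utility independence.

**Corollary 2** *Let $F$ satisfy (A1) and depend on all its arguments. The following are equivalent.*

1. *Every stepwise-decomposable skeleton with value nodes $U$ that satisfies (A2) is stepwise-solvable under $F$.*
2. *$F$ has the form $\sum_uf_u(v_u)$ or the form $c+\prod_uf_u(v_u)$.*

**Proof:** If $F$ has either form, each block of $d$ is a singleton or lies in $A_d$. So $d$ relies only on decisions that it reaches in $m(G)$. In a stepwise-decomposable skeleton these are its descendants, and Theorem 3 applies.

For the converse, assume $|U|\ge2$, and let $A$ be a non-empty proper subset of $U$. Consider the skeleton $e\to x\to d$, where $x$ is a chance node, with arcs from $d$ to all of $A$ and from $e$ to all of $U\setminus A$. It is stepwise-decomposable, and $e$ relies on $d$. By Theorem 3, $d$ does not rely on $e$, so no block of $d$ meets both $A$ and its complement. Hence
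$$F=\alpha(v_A)\,\gamma(v_{U\setminus A})+\gamma'(v_{U\setminus A})\tag{2}$$
for some functions $\alpha,\gamma,\gamma'$.

Taking $A=\{u\}$ gives points $s_u,s_u'\in X_u$ and a function $f_u$ with $f_u(s_u)=0$, $f_u(s'_u)=1$ and
$$F=(1-f_u(v_u))\,F(s_u,\cdot)+f_u(v_u)\,F(s_u',\cdot).$$
Doing this for every $u$ expresses $F$ as a polynomial $\Phi$ in the quantities $y_u=f_u(v_u)$, of degree one in each. Now apply (2) with $A=U\setminus\{u\}$ on the grid $\prod_u\{s_u,s'_u\}$, which determines $\Phi$. We obtain $\Phi=(a+by_u)q+a'+b'y_u$, where $q$ does not involve $y_u$.

If $b=0$, then $\partial\Phi/\partial y_u$ is a non-zero constant. If $b\ne0$, then $\Phi$ is constant on a hyperplane $y_u=r_u$. The first alternative for one variable rules out the second for any other. If the first always holds, $\Phi$ is affine. If the second always holds, the constants have a common value $c$, because the hyperplanes intersect. Then $\Phi-c$ is a constant multiple of $\prod_u(y_u-r_u)$. □

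## 7 CONCLUSIONS

For every non-decreasing utility of the value nodes, stepwise-solvability of a skeleton has been reduced to a separation test on pairs of decisions. The utility enters the test only through the blocks of its increments. Where the test is passed, the decisions can be computed one after another from their tails. Where it fails, there are frames and probabilities for which the diagram is not stepwise-solvable. Non-monotone utilities, and the more liberal definition mentioned in section 5.2, are left open.

## Appendix: Proofs of the Theorems

### A.1 Proof of Theorem 1

Let $\sigma$ be a randomized policy for the decisions other than $d$, and put $\Gamma(\sigma)=E[F(z_{A_d},v_{U\setminus A_d})]$. This involves neither $d$ nor its descendants.

Hold $d$ at $a$ and consider $E[\Delta_dF\cdot1\{\pi(d)=p\}]$. The nodes outside the ancestral set $N_d$ sum out. What remains is a sum of products of the tables of $N_d\setminus\{d\}$ and the factors $h_B$.

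By (D2), the factors that mention a node of $K_d$ mention only nodes of $K_d\cup\pi(d)$. These factors form the tail, and none comes from $\sigma$, because $d$ is free. The other factors are non-negative by (1). So the sum splits as $W_\sigma(p)Q(p,a)$, where $W_\sigma(p)\ge0$ involves neither $a$ nor the tables of $L_d$. Therefore

$$V(\sigma,\delta)=\Gamma(\sigma)+\sum_pW_\sigma(p)\,Q(p,\delta(p)).\tag{3}$$

This proves the first assertion.

The same splitting gives $E[\beta\cdot1\{\pi(d)=p\}]=W_\sigma(p)M(p)$. The nodes that the body retains have the same joint distribution there as in $I$, and $M(p)=0$ implies $Q(p,a)=0$. Hence the value of $\sigma$ in the body is
$$\Gamma(\sigma)+\sum_pW_\sigma(p)\max_aQ(p,a)=V(\sigma,\delta^*)=\max_\delta V(\sigma,\delta).$$
The other two assertions follow. □

### A.2 Two lemmas on polynomials

Describe a table by omitting one entry from each row. The possible tables of a node then fill a set with non-empty interior in a Euclidean space. An expectation in a Bayesian net is a real polynomial of degree at most one in each table; call such a polynomial *multi-affine*. Degrees add under multiplication, so in any factorization of a non-zero multi-affine polynomial each table occurs in at most one factor.

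Two distinct nodes $x,y$ are *linked* in $\Psi$ if, for some setting of the other tables, there are tables $\theta_x,\theta_x',\theta_y,\theta_y'$ with
$$\Psi(\theta_x,\theta_y)\Psi(\theta_x',\theta_y')\ne\Psi(\theta_x,\theta_y')\Psi(\theta_x',\theta_y).\tag{4}$$
The next lemma is a form of a known test for factors of multilinear polynomials (see Shpilka and Volkovich 2010).

**Lemma 1** *Two distinct nodes are linked in a non-zero multi-affine polynomial $\Psi$ if and only if their tables occur in the same irreducible factor. Hence "equal or linked" is an equivalence relation.*

**Proof:** If no irreducible factor contains both tables, the two sides of (4) agree. Suppose an irreducible factor $f$ contains both, and the two sides always agree. They then agree as polynomials, and cancelling the other factors gives
$$f(\theta_x,\theta_y)f(\theta_x',\theta_y')=f(\theta_x,\theta_y')f(\theta_x',\theta_y).$$
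So $f(\theta_x,\theta_y)$ divides one of the factors on the right. This is impossible, since one lacks $\theta_y$ and the other lacks $\theta_x$. □

**Lemma 2** *Let $f_1,f_2$ be linearly independent multi-affine polynomials that vanish at a point $\kappa^0$. Suppose that, within each table, there is a direction in which both have positive derivative at $\kappa^0$. Then $f_1f_2<0$ at points arbitrarily near $\kappa^0$.*

**Proof:** Each $f_i$ is irreducible. Otherwise it is a product of two non-constant factors, one of which vanishes at $\kappa^0$. All derivatives of $f_i$ within a table of the other factor would then vanish at $\kappa^0$.

Choose affine coordinates $(t,s)$ centred at $\kappa^0$, with $t$ running along one of the given directions. Then $f_i=t\,\xi_i(s)+\eta_i(s)$, where $\xi_i(0)>0$ and $\eta_i(0)=0$.

If $\xi_1\eta_2=\xi_2\eta_1$ identically, then $\xi_2f_1=\xi_1f_2$. Since $f_1$ contains $t$, it cannot divide $\xi_1$, so it divides $f_2$. As $f_2$ is irreducible, this contradicts linear independence.

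Hence there are arbitrarily small $s$ at which the two roots $-\eta_i(s)/\xi_i(s)$ differ. Both roots tend to 0 with $s$, and $f_1f_2<0$ for $t$ strictly between them. □

### A.3 Proof of Theorem 2

Choose finite sets $Y_u\subseteq X_u$ containing $z_u$, and put $Y=\prod_uY_u$. Take them so large that, on $Y$, the function $F$ and every factor $h_B$ of every decision still depend on all their arguments, and every $h_B$ is still indecomposable. Finitely many points suffice, because indecomposability is witnessed by one non-zero $2\times2$ minor for each way of cutting $B$ in two.

For a decision node $d$, let $\kappa$ stand for the tables of the nodes in $A_d$. Write $R_\sigma(p,a;\kappa)$ for $R_\sigma(p,a)$ regarded as a polynomial in $\kappa$. Call $d$ *sensitive* if it has a context $p$ with the following property: for each action $a$ there are randomized policies $\sigma_1,\sigma_2$ of the other decisions such that the polynomials
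$$1,\qquad R_{\sigma_1}(p,a;\cdot),\qquad R_{\sigma_2}(p,a;\cdot)$$
are linearly independent.

Call a diagram *rich* if its value nodes have the frames $Y_u$ and strictly positive tables, and every decision node that is not free is sensitive.

**Lemma 3** *There is a rich diagram over $(G,F)$.*

**Proof:** Give the value nodes the frames $Y_u$ and all other nodes the frame $\{0,1\}$. Suppose $d$ relies on $e$. Let $p$ be the context in which every parent of $d$ equals 1, and hold $d$ at an action $a$. Regard
$$\Psi=E\big[\Delta_dF\cdot1\{\pi(d)=p\}\big]$$
as a polynomial in the tables of all nodes other than $d$, including the other decisions. We make two claims about $\Psi$.

*(i) Two value nodes in the same block of $d$ are linked.* Make all chance and decision nodes other than $d$ constantly 1. Let the value nodes ignore their parents and have arbitrary distributions. Then $\Psi$ becomes $\prod_BE[h_B]$, which is non-zero. The polynomial $E[h_B]$ contains the distribution of every node in $B$. It is irreducible, because a factorization would split $B$ in two and, on point masses, would decompose $h_B$. By Lemma 1, any two nodes of $B$ are linked in this restriction of $\Psi$, and therefore in $\Psi$.

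*(ii) If $x\in K_d\setminus\{d\}$ is a parent of $y\in N_d$, then $x$ and $y$ are linked.* Note that $y\ne d$, since $x\notin\pi(d)$. Follow a directed path from $y$ to $S_d$, and stop at its first node $t$ in $\pi(d)\cup S_d$; possibly $t=y$. This path contains neither $x$ nor $d$. Make every chance or decision node off the path, except $x$ and $d$, constantly 1.

If $t\in\pi(d)$, fix the value nodes at a point of $Y$ where $\Delta_dF\ne0$. If $t\in S_d$, take two points of $Y$ that differ only at $t$ and give different values of $\Delta_dF$. Label the two values of $t$ by 0 and 1, and fix the other value nodes at their common values.

In both cases, let each node after $y$ on the path copy its predecessor. For tables of $y$ supported on $\{0,1\}$, we then have $\Psi=E[\phi(y)]$ for a function $\phi$ with $\phi(0)\ne\phi(1)$. Choose $b$ with $\phi(b)\ne0$. Let $x$ be constantly 0 or constantly 1, and let $y$ copy $x$ or be constantly $b$. The two sides of (4) are $\phi(0)\phi(b)$ and $\phi(b)\phi(1)$, which differ. This proves (ii).

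By (i), (ii) and Lemma 1, the ends of every edge of $H_d$ inside $K_d\setminus\{d\}$ are linked. By (D3), every node of $K_d\setminus\{d\}$ is equal or linked to a node of $A_d$. By (D1), the node $e$ lies in $K_d\setminus\{d\}$ or has a parent there. So $e$ is linked to a node of $A_d$.

Consequently there are randomized policies $\sigma_1,\sigma_2$ and tables $\kappa_1,\kappa_2$ for $A_d$ such that $\det[\Psi(\sigma_i,\kappa_j)]_{i,j}$ is a non-zero polynomial in the remaining chance and value tables. Let $\kappa_z$ be the tables that fix $A_d$ at $z$. Then
$$\Psi(\sigma,\kappa)=R_\sigma(p,a;\kappa)-R_\sigma(p,a;\kappa_z).$$
So wherever the determinant is non-zero, the polynomials $1$, $R_{\sigma_1}(p,a;\cdot)$ and $R_{\sigma_2}(p,a;\cdot)$ are linearly independent.

Take one such determinant for each non-free $d$ and each of its two actions. As in Meek's (1995) argument for faithfulness, finitely many non-zero polynomials are simultaneously non-zero at some strictly positive tables. These tables define a rich diagram. □

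**Lemma 4** *Let $I$ be a rich diagram in which a non-free decision node $d$ has a dominant function. Then there is a rich diagram over $(G,F)$ in which $d$ has none, and in which every decision node that had none in $I$ still has none.*

**Proof:** Let $\delta$ be dominant for $d$. Take the context $p$ given by the sensitivity of $d$, put $a=\delta(p)$, and take the corresponding $\sigma_1,\sigma_2$. Let $\kappa^0$ be the tables of $A_d$ in $I$. We shall give $d$ a new action that is almost a copy of $a$.

For tables $\kappa$ of $A_d$, define a diagram $I^\kappa$ as follows.

- Each chance or decision node $x$ descending from $d$ gets the frame $\Omega_x\times\{0,1\}$. The second coordinate is its *flag*. A node is *alerted* when one of its parents has flag 1.
- The node $d$ keeps its old actions, with flag 0, and gains the single action $(a,1)$.
- A chance descendant of $d$ draws its first coordinate from its old table, ignoring flags. Its flag is 1 exactly when it is alerted.
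- A node of $A_d$ uses its table in $\kappa$ when alerted, and its table in $\kappa^0$ otherwise.

A randomized policy $\sigma$ of $I$ extends to one of $I^\kappa$, written $\sigma^+$. Under $\sigma^+$ each decision chooses its first coordinate as before, and raises its flag exactly when alerted. In particular $d$, if governed by $\sigma^+$, never uses its new action.

First consider $\kappa=\kappa^0$, and let $e$ be any decision node, possibly $d$. When the others follow $\sigma^+$, no parent of $e$ has flag 1, and flags affect neither first coordinates nor value nodes. So on contexts of $e$ with no raised flag, $R_{\sigma^+}$ equals the old $R_\sigma$ at the first coordinate of the action. This remains true when the tables of $A_e$ are replaced by any tables that ignore flags.

Two conclusions follow. If $e$ was sensitive in $I$, it is sensitive in $I^{\kappa^0}$, since polynomials whose restrictions are linearly independent are themselves linearly independent. If $e$ has a dominant function in $I^{\kappa^0}$, then its first coordinate, on contexts with no raised flag, is dominant in $I$.

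Sensitivity is witnessed by finitely many non-zero determinants, and the absence of a dominant function by finitely many strict inequalities. Hence, for all $\kappa$ near $\kappa^0$, the diagram $I^\kappa$ is rich, and the decisions that had no dominant function still have none.

It remains to choose $\kappa$. Using the quantities of the old diagram $I$, put
$$f_i(\kappa)=R_{\sigma_i}(p,a;\kappa)-R_{\sigma_i}(p,a;\kappa^0),\qquad i=1,2.$$
These polynomials are linearly independent and vanish at $\kappa^0$. For $u\in A_d$, consider the direction that moves mass from $\min Y_u$ to $\max Y_u$, at unit rate, in every row of the table of $u$. The derivative of $f_i$ in this direction at $\kappa^0$ is
$$E\Big[\big(F(\max Y_u,v_{U\setminus\{u\}})-F(\min Y_u,v_{U\setminus\{u\}})\big)\cdot1\{\pi(d)=p\}\Big].$$

The difference inside is non-negative by (A1), and it is positive somewhere on $Y$. The context $p$ has positive probability under $\sigma_i$, since otherwise $R_{\sigma_i}(p,a;\cdot)$ would vanish. All value tables are strictly positive. So the derivative is positive.

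By Lemma 2 there is $\kappa$ as near $\kappa^0$ as we wish with, say, $f_1(\kappa)>0>f_2(\kappa)$.

Now consider the context $p$ in $I^\kappa$, with the other decisions following $\sigma_i^+$. The old actions of $d$ earn what they earned in $I$, and $a$ is best among them. The new action alerts every descendant of $d$, so it earns $f_i(\kappa)$ more than $a$. It is therefore the only best action against $\sigma_1^+$, and it is not a best action against $\sigma_2^+$. So $d$ has no dominant function. □

**Proof of Theorem 2:** Start from the diagram of Lemma 3, and apply Lemma 4 as long as some non-free decision has a dominant function. Each application reduces the number of such decisions. □

### A.4 Proof of Theorem 3

**Lemma 5** *If $I$ is stepwise-solvable, then so is $I[\varepsilon]$, for every decision function $\varepsilon$ of every decision node $e$.*

**Proof:** Use induction on the number of decisions, and let $d$ be as in the definition of stepwise-solvability. If $e=d$, there is nothing to prove. Otherwise a dominant function of $d$ stays dominant in $I[\varepsilon]$. For each function $\delta$ of $d$, the diagram $I[\varepsilon][\delta]=I[\delta][\varepsilon]$ is stepwise-solvable by induction. □

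**Proof of Theorem 3:** Suppose $G$ is $F$-decomposable and has a decision node. By Proposition 1, a decision node $d$ with the smallest $|K_d|$ is free. By Theorem 1, it has a dominant function in every diagram. Turning $d$ into a chance node leaves an $F$-decomposable skeleton, by (D4). So $G$ is stepwise-solvable under $F$, by induction.

Conversely, suppose two decision nodes rely on each other. Let $Z$ consist of these two and of all decisions from which a chain of reliances leads to them. Let $Z'$ consist of the other decisions. Every member of $Z$ relies on a member of $Z$, and no member of $Z'$ does. By (D1), no member of $Z'$ has a descendant in $Z$.

Turn the members of $Z'$ into chance nodes. The resulting skeleton has no free decision. By Theorem 2, it carries a diagram $J$ in which no decision has a dominant function. The tables of $Z'$ in $J$ may be random, and we now make them deterministic without changing the value of any policy for $Z$.

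Treat the nodes $e\in Z'$ one at a time, ancestors before descendants. If $e$ alone is restored as a decision node, it is free. By (3), a policy $\sigma$ for $Z$ has value
$$\Gamma(\sigma)+\sum_pW_\sigma(p)\sum_aP(e=a\,|\,p)\,Q(p,a),$$
where $\Gamma$ and $W_\sigma$ do not involve the tables of the children of $e$.

For each context $p$, let $a^-$ and $a^+$ minimize and maximize $Q(p,\cdot)$. Add a new element $a_p$ to the frame of $e$. Define the rows for $a_p$ in the table of each child as $1-t$ times the rows for $a^-$ plus $t$ times the rows for $a^+$. As $t$ goes from 0 to 1, $Q(p,a_p)$ moves continuously from $Q(p,a^-)$ to $Q(p,a^+)$. Choose $t$ so that it equals $\sum_aP(e=a\,|\,p)\,Q(p,a)$.

Now make $e$ the deterministic node $p\mapsto a_p$. The policies for $Z$ are the same as before, since $e$ has no child in $Z$, and so are their values. The nodes treated earlier are not children of $e$, so they stay deterministic.

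The final diagram has decision nodes, none of which has a dominant function. So it is not stepwise-solvable. It is obtained from a diagram $I$ over $(G,F)$ by substituting decision functions for the members of $Z'$. By Lemma 5, $I$ is not stepwise-solvable. □
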